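\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sec}{\mathcal{S}}
\newcommand{\Res}{\mathcal{S}_{\mathrm{res}}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cp}{\mathsf{c}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Secrecy From Resolvability On Degraded MACs: Gaussian Optimality Above An SNR Threshold And A Binary Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether resolvability is an optimal way to obtain secrecy on degraded multiple-access channels (MACs). For the $K$-user Gaussian channel on which the eavesdropper receives all signals with the same relative power gain $h<1$, we determine the secrecy capacity region whenever every signal-to-noise ratio (SNR) is at least $\min\{3h/(4(1-h)),\,(1-h)/h\}$. It is the polytope achieved by Gaussian resolvability codes with constant powers, and this statement becomes false if $3/4$ is replaced by a constant below $1/2$. The converse rests on a new entropy inequality. For finite alphabets, resolvability with a memoryless target is confined to a single-letter region, and on some degraded binary-input channels this region misses the best rate of one user by an arbitrarily large factor.
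\end{abstract}

\section{Introduction}

\subsection{Motivation}
A standard way to protect messages on a MAC is to let each transmitter randomize its codeword so much that the eavesdropper's observation looks memoryless, whatever the messages are. MAC resolvability theorems, such as those of Frey, Bjelakovi\'c and Sta\'nczak~\cite{FBS1,FBS2}, tell us how much randomness this takes. However, secrecy only requires the observation to be independent of the messages. With a single transmitter, making it memoryless costs no rate~\cite{HK}. With several, the transmitters might gain by aligning structured signals at the eavesdropper.

Whether they can is at the heart of the capacity problem for the wiretap MAC, even for degraded channels. For those, the best sum rate is known, but it is not known in general how much one transmitter can gain from the jamming of the others. In this paper, we settle the question for the degraded Gaussian channel outside a range of low SNRs, and we show that the answer is different for finite alphabets.

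\subsection{Literature}
Secrecy proofs based on resolvability go back to Csisz\'ar~\cite{Cs}, Hayashi~\cite{Ha}, and Bloch and Laneman~\cite{BL}. Hou and Kramer~\cite{HK} introduced the divergence criterion used below. The MAC case was treated by Yassaee and Aref~\cite{YA}, by Wiese and Boche~\cite{WB}, and in~\cite{FBS1,FBS2}.

Tekin and Yener~\cite{TY1,TY2} introduced the Gaussian wiretap MAC, gave achievable regions, and found the sum capacity in the degraded case. This determines the whole region when all SNRs are at least $(1-h)/h$, because the region is then a simplex. That condition is restrictive precisely when the eavesdropper is weak. Ekrem and Ulukus~\cite{EU} bounded the individual rates by a multi-letter expression and evaluated it to within half a bit. To our knowledge, this gap has not been closed before. The related problem of a transmitter with a jamming helper was studied by Lai and El Gamal~\cite{LE} and by Tang, Liu, Spasojevi\'c and Poor~\cite{TLSP}.

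Our entropy inequality is proved along a heat flow, following Stam~\cite{St} and Blachman~\cite{Bl}. Orthogonal decompositions of score functions were used by Madiman and Barron~\cite{MB}, and maximal correlation by Courtade~\cite{Co}. The new difficulty is that the sum of our two signals carries less noise than the two signals together. Polyanskiy and Wu~\cite{PW} compare coded with Gaussian interference up to a square-root error term, whereas we need an inequality without such a term. For the interference channel, Nair, Xia and Yazdanpanah~\cite{NXY} showed that multi-letter inputs beat the standard single-letter region. Our binary example is in the same spirit.

\subsection{Overview and Outline}
Theorem~\ref{thm:gauss} is our main result. For $h=1/10$, it gives the secrecy capacity region as soon as all SNRs are at least $1/12$, where previously $9$ was needed. For the same $h$ and arbitrary SNRs, it determines every rate constraint to within $1/576$ nats. Its converse follows from the entropy inequality in Theorem~\ref{thm:ineq}. Theorems~\ref{thm:finite} and~\ref{thm:binary} treat finite alphabets.

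Section~\ref{sec:prelim} collects definitions and known facts, and Section~\ref{sec:main} contains the results and their proofs. One algebraic verification is placed in the appendix.

\section{Notation, Definitions and Prerequisites}
\label{sec:prelim}
Information is measured in nats. We write $\cp(x):=\frac12\log(1+x)$ and $[x]^+:=\max(x,0)$. For $S\subseteq\{1,\dots,K\}$, $X_S$ is the tuple $(X_k)_{k\in S}$, while $R_S$ and $P_S$ are the sums of $R_k$ and $P_k$ over $S$.

A \emph{wiretap MAC} is a memoryless channel with inputs $X_1,\dots,X_K$, an output $Y$ at the receiver and an output $Z$ at the eavesdropper. It is \emph{degraded} if the channel to $Z$ is a post-processing of the channel to $Y$. For independent inputs, we put
\begin{equation}
g_S:=I(X_S;Y|X_{S^c})-I(X_S;Z).
\end{equation}
The \emph{Gaussian channel} is
\begin{equation}
\label{eq:channel}
Y=\sum_k X_k+N,\qquad Z=\sum_k\sqrt{h_k}\,X_k+N',
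\end{equation}
with standard normal noise, gains $h_k>0$, and power constraints $\E\norm{X_k^n}^2\le nP_k$ with $P_k>0$. It is degraded if all $h_k$ are equal to some $h<1$.

A \emph{code} of rates $R_1,\dots,R_K$ has independent uniform messages $M_k$ with $\lceil e^{nR_k}\rceil$ values, independent stochastic encoders, and a decoder for $M=(M_1,\dots,M_K)$. The \emph{secrecy capacity region} $\Sec$ is the closure of the set of rates for which the error probability and $I(M;Z^n)/n$ can be made to vanish. The region $\Res$ of \emph{secrecy from resolvability} is defined in the same way, with the second requirement replaced by
\begin{equation}
\label{eq:res}
D(P_{Z^n|M}\,\Vert\,Q_1\times\dots\times Q_n\,|\,P_M)\to0
\end{equation}
for some target distributions $Q_i$, which may depend on $i$ and $n$. The left side equals $I(M;Z^n)+D(P_{Z^n}\Vert\prod_iQ_i)$. Hence (\ref{eq:res}) implies strong secrecy, and $\Res\subseteq\Sec$.

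For $\sigma>0$, $N_\sigma$ denotes a centered Gaussian vector in $\mathbb R^n$ with covariance $\sigma I$, independent of the signals. For a centered random vector $U$ with finite second moment and $a\ge0$, we define
\begin{align*}
\Delta(U;a,\sigma)&:=D\big(P_{U+N_\sigma}\,\Vert\,\mathcal N(0,(a+\sigma)I)\big),\\
F(U;a,\sigma)&:=\E\,\big\lVert\E\big[U-\tfrac a\sigma N_\sigma\,\big|\,U+N_\sigma\big]\big\rVert^2 .
\end{align*}
The number $a$ need not be the variance of $U$. If $f$ is the density of $V=U+N_\sigma$, then $\nabla\log f(V)=-\E[N_\sigma|V]/\sigma$. The conditional expectation in $F$ therefore equals $(a+\sigma)\nabla\log f(V)+V$, so $F/(a+\sigma)^2$ is a relative Fisher information. De Bruijn's identity~\cite{St} then takes the following form.

\begin{theorem}[de Bruijn]
\label{thm:debruijn}
For all $\sigma>0$,
\[
\frac{\partial}{\partial\sigma}\Delta(U;a,\sigma)=-\frac{F(U;a,\sigma)}{2(a+\sigma)^2}.
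\]
\end{theorem}
Moreover, $\Delta(U;a,\sigma)\to0$ as $\sigma\to\infty$, since by convexity it is at most the expected divergence of $\mathcal N(U,\sigma I)$ from $\mathcal N(0,(a+\sigma)I)$.

\begin{theorem}[Gebelein~\cite{Ge}]
\label{thm:gebelein}
Let $(B_t)$ be a standard Brownian motion in $\mathbb R^n$ and $0<\sigma'\le\sigma$. If $f(B_{\sigma'})$ is centered and square integrable, then
\[
\E\norm{\E[f(B_{\sigma'})|B_\sigma]}^2\le\frac{\sigma'}{\sigma}\,\E\norm{f(B_{\sigma'})}^2 .
\]
\end{theorem}

\begin{theorem}[Frank~\cite{Fr}]
\label{thm:frank}
Let $\ell\le u$ be real functions on the subsets of $\{1,\dots,K\}$ that vanish on $\emptyset$, with $\ell$ supermodular and $u$ submodular. Then there are $r_1,\dots,r_K$ with $\ell(S)\le\sum_{k\in S}r_k\le u(S)$ for all $S$.
\end{theorem}

\section{Main Results}
\label{sec:main}
For the degraded Gaussian channel, let $P:=\sum_kP_k$ and
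\[
P^*:=\frac{3h}{4(1-h)},\qquad
G_S:=\cp(P_S)-\cp\Big(\frac{hP_S}{1+hP_{S^c}}\Big).
\]
Thus $G_S$ is the value of $g_S$ for Gaussian inputs at full power. Let $\Reg_G$ be the polytope of nonnegative rates with $R_S\le G_S$ for all nonempty $S$.

\begin{theorem}
\label{thm:gauss}
Consider the channel (\ref{eq:channel}) with $h_k=h\in(0,1)$ for all $k$.
\begin{enumerate}
\item If $P_k\ge\min\{P^*,(1-h)/h\}$ for all $k$, then
\[
\Sec=\Res=\Reg_G.
\]
More generally, this holds if every nonempty proper subset $S$ satisfies at least one of
\begin{gather}
P_S\ge P^*,\label{eq:ca}\\
h(1+P_S)^4\le P_S^3(1+hP),\label{eq:cb}\\
h(1+P_S)\ge1.\label{eq:cc}
\end{gather}
\item For arbitrary powers, $\Reg_G\subseteq\Res$, and every point of $\Sec$ satisfies, for all nonempty $S$,
\[
R_S\le G_S+\tfrac14\big([P^*-P_S]^+\big)^2 .
\]
\item If $K=2$, $h(1+P_1)<1$ and $2P_1(1-h+hP_2)<h$, then $\Sec$ is strictly larger than $\Reg_G$.
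\end{enumerate}
\end{theorem}

For $K=2$ and any $h$ and $P_1$, the first part applies once $P_2$ is large enough, by (\ref{eq:cb}). The third part applies to $P_1=P_2=\kappa h/(1-h)$ for any $\kappa<1/2$ and small $h$. The constant $3/4$ in $P^*$ is therefore within a factor $3/2$ of the best possible one. With a single message, the channel need not be degraded.

\begin{cor}
\label{cor:helper}
Consider (\ref{eq:channel}) with $K=2$, where transmitter~2 is a helper without a message. If $h_1<1$, $h_2(1+P_1)\le1$ and $P_1\ge3h_1/(4(1-h_1))$, then the secrecy capacity is
\[
\cp(P_1)-\cp\Big(\frac{h_1P_1}{1+h_2P_2}\Big).
\]
\end{cor}

The converses follow from an inequality that holds in every dimension.

\begin{theorem}
\label{thm:ineq}
Let $0<b\le1$, $a_1>0$ and $a_2\ge0$, and put
\[
s_1:=a_1+b,\qquad s_2:=a_2+1,\qquad s:=a_1+a_2+1.
\]
Suppose that $4a_1(1-b)\ge3b^2$ or that $s_1^4\le a_1^3s$. Then all independent centered random vectors $U_1,U_2$ in $\mathbb R^n$ with finite second moments satisfy
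\begin{multline}
\label{eq:div}
\Delta(U_1+U_2;a_1+a_2,1)\\
\le\Delta(U_1;a_1,b)+\Delta(U_2;a_2,1).
\end{multline}
Equivalently,
\begin{multline}
\label{eq:mi}
I(U_1;U_1+N_b)-I(U_1;U_1+U_2+N_1)\\
\le n\,\cp\Big(\frac{a_1}{b}\Big)-n\,\cp\Big(\frac{a_1}{1+a_2}\Big)\\
+\sum_{i=1}^2\frac12\Big(\frac1{s_i}-\frac1s\Big)\big(\E\norm{U_i}^2-na_i\big).
\end{multline}
\end{theorem}

Since $s_i\le s$, white Gaussian vectors maximize the left side of (\ref{eq:mi}) under the constraints $\E\norm{U_i}^2\le na_i$. If the sum in (\ref{eq:div}) were observed in noise of variance $1+b$, the inequality would be a consequence of data processing. With variance $1$, it needs some hypothesis, as the third part of Theorem~\ref{thm:gauss} shows.

For a channel with finite alphabets, let $\mathcal G$ be the convex hull of the vectors $(g_S)_{S\ne\emptyset}$ obtained from independent inputs. Let $\Reg$ be the set of nonnegative rates for which there is $\gamma\in\mathcal G$ with $R_S\le\gamma_S$ for all nonempty $S$. Both sets are compact and convex.

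\begin{theorem}
\label{thm:finite}
For every degraded wiretap MAC with finite alphabets, $\Res\subseteq\Reg$. Equality holds if $\Reg$ has nonempty interior.
\end{theorem}

\begin{theorem}
\label{thm:binary}
Let $0<\varepsilon\le1/4$, and consider the degraded channel with $X_1,X_2,Z\in\{-1,1\}$, $Y=(Z,X_2)$ and
\[
q(z|x_1,x_2)=\tfrac12\big(1+\varepsilon z(x_1+x_2)\big).
\]
Every point of $\Reg$, and hence of $\Res$, has $R_1\le3\varepsilon^4$. However, $(\varepsilon^2/36,0)$ is achievable with strong secrecy.
\end{theorem}

\begin{remark}
We do not determine $\Sec$ for the Gaussian channel at the low powers excluded from the first part of Theorem~\ref{thm:gauss}. The improvement in the third part comes from varying the powers over time. Whether Gaussian codes with power control are optimal there remains open, as does the full region for unequal gains.
\end{remark}

We begin with two coding lemmas. The first is the known direct result, cf.~\cite{YA,HK,FBS2}, and the second is the multi-letter bound of~\cite{EU}. We include short proofs in the form we need.

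\begin{lemma}[Direct part]
\label{lem:direct}
Fix independent inputs for a wiretap MAC with finite alphabets, or independent centered Gaussian inputs of variances less than $P_k$ for (\ref{eq:channel}). Nonnegative rates with $R_S<g_S$ for all nonempty $S$ are achievable under (\ref{eq:res}), with $Q_i$ equal to the induced output distribution $q_Z$.
\end{lemma}
\begin{proof}
For independent inputs, $I(X_S;Z)$ is supermodular and $I(X_S;Y|X_{S^c})$ is submodular. Add $\delta|S|$ to the former and subtract $R_S+\delta|S|$ from the latter. For small $\delta>0$, Theorem~\ref{thm:frank} gives $r_1,\dots,r_K$ such that, for all nonempty $S$,
\[
I(X_S;Z)<\sum_{k\in S}r_k<I(X_S;Y|X_{S^c})-R_S .
\]
For each message of transmitter $k$, draw $L_k=\lceil e^{nr_k}\rceil$ codewords with i.i.d.\ components. The encoder sends one of them, chosen uniformly. By the MAC coding theorem~\cite{EK}, the expected error probability vanishes.

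Let $i_S:=\log\big(q(Z^n|X_S^n)/q(Z^n)\big)$. Group the codeword tuples of a message by the set $S$ on which their indices agree with the transmitted ones, and apply Jensen's inequality to the codewords that were not sent. For $0<t\le1$, the expectation of the divergence in (\ref{eq:res}) is then at most
\[
\E\log\Big(1+\sum_{S\neq\emptyset}\frac{e^{i_S}}{\prod_{k\in S}L_k}\Big)
\le\frac1t\sum_{S\ne\emptyset}\frac{\E e^{ti_S}}{\prod_{k\in S}L_k^t}.
\]
The quantity $(nt)^{-1}\log\E e^{ti_S}$ does not depend on $n$ and tends to $I(X_S;Z)$ as $t\downarrow0$. So the bound vanishes exponentially for small $t$. The power constraints hold with probability tending to one, and Markov's inequality yields suitable codebooks.
\end{proof}

\begin{lemma}[Multi-letter converse]
\label{lem:converse}
Suppose that, for every fixed value of $X_{S^c}$, the channel from $X_S$ to $Z$ is a post-processing of the channel from $X_S$ to $Y$. If the error probability and $I(M;Z^n)/n$ vanish, then
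\[
nR_S\le I(X_S^n;Y^n|X_{S^c}^n)-I(X_S^n;Z^n)+o(n).
\]
\end{lemma}
\begin{proof}
By Fano's inequality and secrecy, up to $o(n)$ the quantity $nR_S$ is at most
\begin{multline*}
I(M_S;Y^n|X_{S^c}^n)-I(M_S;Z^n)\\
=I(X_S^n;Y^n|X_{S^c}^n)-I(X_S^n;Z^n)\\
-\big[I(X_S^n;Y^n|X_{S^c}^n,M_S)-I(X_S^n;Z^n|M_S)\big].
\end{multline*}
Since $X^n_{S^c}$ is independent of $(M_S,X_S^n)$, we have $I(X_S^n;Z^n|M_S)\le I(X_S^n;Z^n|X_{S^c}^n,M_S)$. The bracket is thus nonnegative by the hypothesis.
\end{proof}

\begin{remark}
The same computation, with $n=1$ and auxiliary inputs in place of the messages, shows that channel prefixing cannot enlarge $\Reg$ for a degraded channel. For small $\varepsilon$, Theorem~\ref{thm:binary} therefore rules out tightness of the usual single-letter inner bound with prefixing and time sharing.
\end{remark}

The next lemma is the core of the Gaussian converse. It allows $\sigma<\sigma_1+\sigma_2$, so that the two summands have to share part of the noise.

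\begin{lemma}[Fisher information with shared noise]
\label{lem:fisher}
Let $U_1,U_2$ be independent and centered with finite second moments, and let $a_1,a_2\ge0$ and $0<\sigma_1,\sigma_2\le\sigma$. If $\theta_1,\theta_2\in(0,1]$ satisfy $\theta_1\sigma_1+\theta_2\sigma_2\le\sigma$, then
\[
F(U_1+U_2;a_1+a_2,\sigma)\le\sum_{i=1}^2\frac{F(U_i;a_i,\sigma_i)}{\theta_i}.
\]
\end{lemma}
\begin{proof}
Let $B$ be a standard Brownian motion independent of $(U_1,U_2)$. Put $V_i:=U_i+B_{\sigma_i}$, $V:=U_1+U_2+B_\sigma$, and
\[
\varphi_i(V_i):=\E\big[U_i-\tfrac{a_i}{\sigma_i}B_{\sigma_i}\,\big|\,V_i\big].
\]
This vector is centered, and $F_i:=\E\norm{\varphi_i(V_i)}^2=F(U_i;a_i,\sigma_i)$. The difference $V-V_i$ is independent of $(U_i,B_{\sigma_i})$, and $\E[B_{\sigma_i}|U_1,U_2,B_\sigma]=\frac{\sigma_i}{\sigma}B_\sigma$. Therefore
\begin{equation}
\label{eq:proj}
\E[\varphi_i(V_i)|V]=\E\big[U_i-\tfrac{a_i}{\sigma}B_\sigma\,\big|\,V\big].
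\end{equation}

Before projecting onto $V$, we project onto $(U_1,U_2,B_\sigma)$ and write
\[
\E[\varphi_i(V_i)|U_1,U_2,B_\sigma]=\alpha_i+\beta_i,\quad \alpha_i:=\E[\varphi_i(V_i)|U_i].
\]
Here $\alpha_i$ is a centered function of $U_i$, and $\beta_i$ is a function of $(U_i,B_\sigma)$ with $\E[\beta_i|U_i]=0$. By the independence of $U_1$, $U_2$ and $B_\sigma$, the vectors $\alpha_1$, $\alpha_2$ and $\beta_1+\beta_2$ are pairwise orthogonal in $L^2$. Summing (\ref{eq:proj}) over $i$ and using Jensen's inequality, we get
\begin{multline}
\label{eq:pyth}
F(U_1+U_2;a_1+a_2,\sigma)\\
\le\E\norm{\alpha_1}^2+\E\norm{\alpha_2}^2+\E\norm{\beta_1+\beta_2}^2 .
\end{multline}

Let $y_i:=F_i-\E\norm{\alpha_i}^2=\E\norm{\varphi_i(V_i)-\alpha_i}^2$. Theorem~\ref{thm:gebelein}, applied conditionally on $U_i$, gives $\E\norm{\beta_i}^2\le y_i\sigma_i/\sigma$. By the triangle and Cauchy--Schwarz inequalities,
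\begin{align*}
\E\norm{\beta_1+\beta_2}^2
&\le\frac1\sigma\big(\sqrt{\sigma_1y_1}+\sqrt{\sigma_2y_2}\big)^2\\
&\le\frac{\theta_1\sigma_1+\theta_2\sigma_2}{\sigma}\Big(\frac{y_1}{\theta_1}+\frac{y_2}{\theta_2}\Big).
\end{align*}
The first factor is at most $1$. Since also $\theta_i\le1$, the right side of (\ref{eq:pyth}) is at most $F_1/\theta_1+F_2/\theta_2$.
\end{proof}

We will increase the three noise variances at different speeds. The following lemma, proved in the appendix, keeps Lemma~\ref{lem:fisher} applicable at all times.

\begin{lemma}[Choice of speeds]
\label{lem:speeds}
Under the hypotheses of Theorem~\ref{thm:ineq}, there are $v_1,v_2\in(0,1]$ such that, for every $\tau\ge0$, the numbers
\begin{gather*}
\sigma_1:=b+v_1\tau,\qquad\sigma_2:=1+v_2\tau,\qquad\sigma:=1+\tau,\\
\theta_i:=\frac{(s_i+v_i\tau)^2}{v_i(s+\tau)^2}
\end{gather*}
satisfy $\theta_1,\theta_2\le1$ and $\theta_1\sigma_1+\theta_2\sigma_2\le\sigma$.
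\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
With the variances of Lemma~\ref{lem:speeds}, which satisfy $\sigma_i\le\sigma$, let
\[
\Psi(\tau):=\sum_{i=1}^2\Delta(U_i;a_i,\sigma_i)-\Delta(U_1+U_2;a_1+a_2,\sigma).
\]
By Theorem~\ref{thm:debruijn} and the definition of $\theta_i$,
\begin{multline*}
2(s+\tau)^2\,\Psi'(\tau)\\
=F(U_1+U_2;a_1+a_2,\sigma)-\sum_{i=1}^2\frac{F(U_i;a_i,\sigma_i)}{\theta_i}.
\end{multline*}
This is nonpositive by Lemma~\ref{lem:fisher}. Since $\Psi(\tau)\to0$ as $\tau\to\infty$, we obtain $\Psi(0)\ge0$, which is (\ref{eq:div}).

Let $\mathsf h$ denote differential entropy. The left side of (\ref{eq:mi}) equals
\[
\mathsf h(U_1+N_b)-\mathsf h(N_b)+\mathsf h(U_2+N_1)-\mathsf h(U_1+U_2+N_1).
\]
Substitute
\begin{multline*}
\mathsf h(U+N_\sigma)=\frac n2\log\big(2\pi e(a+\sigma)\big)\\
+\frac{\E\norm U^2-na}{2(a+\sigma)}-\Delta(U;a,\sigma)
\end{multline*}
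and $\E\norm{U_1+U_2}^2=\E\norm{U_1}^2+\E\norm{U_2}^2$. This shows that the right side of (\ref{eq:mi}) exceeds the left side by exactly $\Psi(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
All $G_S$ are positive and continuous in the powers, so Lemma~\ref{lem:direct} gives $\Reg_G\subseteq\Res\subseteq\Sec$.

For the converse, take a sequence of codes as in the definition of $\Sec$, fix a nonempty $S$, and let
\begin{align*}
U_1&:=\sqrt h\sum_{k\in S}(X_k^n-\E X_k^n),\\
U_2&:=\sqrt h\sum_{k\notin S}(X_k^n-\E X_k^n).
\end{align*}
These vectors are independent and centered, with $\E\norm{U_1}^2\le nhP_S$ and $\E\norm{U_2}^2\le nhP_{S^c}$. By Lemma~\ref{lem:converse},
\begin{equation}
\label{eq:red}
nR_S\le I(U_1;U_1+N_h)-I(U_1;U_1+U_2+N_1)+o(n).
\end{equation}
Take $b=h$, $a_1=hP_S$ and $a_2=hP_{S^c}$. Whenever (\ref{eq:mi}) holds for these values, its last sum is nonpositive, and (\ref{eq:red}) gives $R_S\le G_S$.

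\emph{Part 1.} For the full set $A:=\{1,\dots,K\}$ we have $U_2=0$ and $a_2=0$. Then (\ref{eq:div}) holds by data processing for all powers, so $R_A\le G_A$. For a proper subset $S$, conditions (\ref{eq:ca}) and (\ref{eq:cb}) are exactly the two alternative hypotheses of Theorem~\ref{thm:ineq}. Under (\ref{eq:cc}), we have
\begin{equation}
\label{eq:compare}
G_A-G_S=\cp\Big(\frac{P_{S^c}}{1+P_S}\Big)-\cp(hP_{S^c})\le0,
\end{equation}
so that $R_S\le R_A\le G_A\le G_S$. Hence $\Sec\subseteq\Reg_G$. Finally, $P_k\ge\min\{P^*,(1-h)/h\}$ for all $k$ implies (\ref{eq:ca}) or (\ref{eq:cc}) for every $S$.

\emph{Part 2.} Only $P_S<P^*$ remains to be considered. Let $G(x):=\cp(x)-\cp(hx/(1+hP_{S^c}))$ and apply (\ref{eq:mi}) with $a_1=hP^*$ instead. Since $G'(P^*)=\frac h2(1/s_1-1/s)$, this yields
\[
R_S\le G(P^*)+G'(P^*)(P_S-P^*).
\]
As $G''\ge-1/2$ on $[0,\infty)$, the right side is at most $G(P_S)+(P^*-P_S)^2/4$.

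\emph{Part 3.} Let $s_1=h(1+P_1)$, $s_2=1+hP_2$ and $s=1+hP_1+hP_2$. The second derivative of $G_{\{1\}}$, as a function of $(P_1,P_2)$, in the direction $d=(s_1^2,s_2^2)$ is
\[
\frac{h^2(s_1^2+s_2^2)}{2s^2}\,(s_1^2+s_2^2-s^2).
\]
It is positive because $s_1^2+s_2^2-s^2=h^2-2hP_1(1-h+hP_2)$. For small $\delta>0$, both power pairs $(P_1,P_2)\pm\delta d$ still have $h(1+P_1)<1$. The identity in (\ref{eq:compare}) then gives $G_{\{1\}}<G_A$ at each of them, so each achieves its own rate pair $(G_{\{1\}},0)$. Using each for half of the time meets the power constraints and gives $R_1>G_{\{1\}}(P_1,P_2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:helper}]
Since $h_1<1$, Lemma~\ref{lem:converse} applies to $S=\{1\}$. The converse follows from (\ref{eq:mi}) with $U_k=\sqrt{h_k}(X_k^n-\E X_k^n)$, $a_k=h_kP_k$ and $b=h_1$. For Gaussian inputs at full power, $g_{\{1\}}$ is the claimed value. Moreover, $g_{\{2\}}>0$ because $h_2<1$, and
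\[
g_{\{1,2\}}-g_{\{1\}}=\cp\Big(\frac{P_2}{1+P_1}\Big)-\cp(h_2P_2)\ge0 .
\]
Lemma~\ref{lem:direct} with $R_2=0$ and continuity in the powers finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We use the memoryless target as in the resolvability converse of~\cite{FBS2}. By (\ref{eq:res}),
\[
\sum_{i=1}^nH(Z_i)-H(Z^n)\le D\Big(P_{Z^n}\Big\Vert\prod_iQ_i\Big)\to0 .
\]
Together with $H(Z^n|X_S^n)\le\sum_iH(Z_i|X_{S,i})$, this gives
\[
I(X_S^n;Z^n)\ge\sum_{i=1}^nI(X_{S,i};Z_i)-o(1).
\]
Since the channel is memoryless, we also have
\[
I(X_S^n;Y^n|X_{S^c}^n)\le\sum_{i=1}^nI(X_{S,i};Y_i|X_{S^c,i}).
\]
The inputs at each time $i$ are independent. By Lemma~\ref{lem:converse}, there are thus $\gamma^{(n)}\in\mathcal G$ with $R_S\le\gamma^{(n)}_S+o(1)$ for all nonempty $S$. Compactness gives $\Res\subseteq\Reg$.

If $\Reg$ has an interior point, then by convexity it is the closure of the set of rates that satisfy all constraints strictly for some $\gamma\in\mathcal G$. We may take $\gamma$ to be an average over $m$ input distributions, with repetitions allowed. Apply Lemma~\ref{lem:direct} to $m$ channel uses at a time, with these distributions in the $m$ positions, and fill any leftover positions with constant inputs. The resulting target is a product distribution.
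\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Because $Y=(Z,X_2)$, independent inputs give
\begin{equation}
\label{eq:gbin}
g_{\{1\}}=I(X_1;X_2|Z)\le H(X_2|Z)=g_{\{2\}}=g_{\{1,2\}} .
\end{equation}
Let the input distributions be $q_1$ and $q_2$. Given $Z=z$, the posterior is proportional to $q_1(x_1)q_2(x_2)(1+\varepsilon z(x_1+x_2))$. We compare it with the product distribution proportional to $q_1(x_1)q_2(x_2)(1+\varepsilon zx_1)(1+\varepsilon zx_2)$. The ratio of the second weight to the first lies in $[1-2\varepsilon^2,1+2\varepsilon^2]$, so its logarithm ranges over an interval of length at most $\lambda:=32\varepsilon^2/7$. By Hoeffding's lemma, two distributions whose log-likelihood ratio has range at most $\lambda$ have divergence at most $\lambda^2/8$. Mutual information is the least divergence from a product distribution, so $g_{\{1\}}\le\lambda^2/8\le3\varepsilon^4$.

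Now let each transmitter repeat its symbol $L:=\lceil\varepsilon^{-2}\rceil$ times, and take the symbols to be uniform. For this new channel, (\ref{eq:gbin}) holds with $Z^L$ in place of $Z$. Let $w_{x_1x_2}$ be the likelihood of $Z^L$ relative to the uniform distribution $\nu$ on $\{-1,1\}^L$, and let $\bar w$ be the average of the four likelihoods. Then $w_{+-}=w_{-+}=1$, and
\[
w_{++}w_{--}=(1-4\varepsilon^2)^L\le e^{-4}.
\]
The posterior of $(X_1,X_2)$ is a $2\times2$ matrix with determinant $(w_{++}w_{--}-1)/(16\bar w^2)$. Its variational distance from the product of its marginals is twice the absolute value of this determinant. Since $Z^L$ has density $\bar w$ with respect to $\nu$, the inequalities of Pinsker and Jensen give
\[
I(X_1;X_2|Z^L)\ge\frac{(1-e^{-4})^2}{32}\,\E_\nu\bar w^{-3}\ge\frac{(1-e^{-4})^2}{32}.
\]
We apply Lemma~\ref{lem:direct} to the new channel with $R_2=0$. As $L\le\frac{17}{16}\varepsilon^{-2}$, every rate below $(1-e^{-4})^2\varepsilon^2/34$ per use of the original channel is achievable with strong secrecy. This bound exceeds $\varepsilon^2/36$.
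\end{proof}

\onecolumn
\appendix
\begin{proof}[Proof of Lemma~\ref{lem:speeds}]
We first show that it suffices to find $v_1,v_2>0$ with
\begin{equation}
\label{eq:suff}
v_1^2+v_2^2\le1,\qquad
\frac{s_1^2}{s^2}\le v_1,\qquad
\frac{bs_1^2}{v_1}+\frac{s_2^2}{v_2}\le s^2,
\end{equation}
provided that
\begin{equation}
\label{eq:lin}
3b^2\le a_1(2a_2+4-4b).
\end{equation}
By (\ref{eq:suff}), both $s_i/s$ and $v_i$ are at most $\sqrt{v_i}$ for $i=1,2$. The ratio $(s_i+v_i\tau)/(s+\tau)$ lies between these two numbers, so $\theta_i\le1$. The inequality $\theta_1\sigma_1+\theta_2\sigma_2\le\sigma$ reads
\[
\frac{(s_1+v_1\tau)^2(b+v_1\tau)}{v_1}+\frac{(s_2+v_2\tau)^2(1+v_2\tau)}{v_2}\le(s+\tau)^2(1+\tau),
\]
and we verify it coefficient by coefficient. The coefficients of $\tau^0$ and $\tau^3$ are covered by (\ref{eq:suff}). For $\tau^1$ we need
\[
s_1^2+2bs_1+s_2^2+2s_2\le s^2+2s,
\]
which is equivalent to (\ref{eq:lin}). For $\tau^2$ we need $v_1(2s_1+b)+v_2(2s_2+1)\le2s+1$. By Cauchy--Schwarz, this follows from
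\begin{equation}
\label{eq:quad}
(2s_1+b)^2+(2s_2+1)^2\le(2s+1)^2 .
\end{equation}
Inequality (\ref{eq:quad}) is equivalent to $9b^2\le a_1(8a_2+12-12b)$, and so it also follows from (\ref{eq:lin}).

\emph{Case $4a_1(1-b)\ge3b^2$.} Here (\ref{eq:lin}) is immediate. We choose
\[
v_1:=\frac{2s_1+b}{2s+1},\qquad v_2:=\frac{2s_2+1}{2s+1}.
\]
The first condition in (\ref{eq:suff}) is (\ref{eq:quad}). The second is $s_1^2/(2s_1+b)\le s^2/(2s+1)$. Its right side increases with $s$, and $s\ge s_1+1-b$. At $s=s_1+1-b$ it holds because
\[
(2s_1+b)s^2-(2s+1)s_1^2=(1-b)\big(s_1^2+2s_1+b(1-b)\big)\ge0 .
\]
The third condition is
\[
\frac{bs_1^2}{2s_1+b}+\frac{s_2^2}{2s_2+1}\le\frac{s^2}{2s+1}.
\]
By the identity $\frac{4x^2y}{2x+y}=2xy-y^2+\frac{y^3}{2x+y}$, four times the difference of the right and the left side equals
\[
2a_1(1-b)-b^2-\frac{b^3}{2a_1+3b}-\frac{2a_1}{(2s+1)(2s_2+1)}
\;\ge\;
2a_1(1-b)-b^2-\frac{b^3}{2a_1+3b}-\frac{2a_1}{3(2a_1+3)}=:\Gamma(b).
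\]
For fixed $a_1$, the function $\Gamma$ is decreasing. Let $t\in[b,1)$ solve $4a_1(1-t)=3t^2$. Substituting $2a_1=3t^2/(2(1-t))$ gives
\[
\Gamma(b)\ge\Gamma(t)=t^2\Big(\frac12-\frac{2(1-t)}{3(2-t)}-\frac1{3(2-2t+t^2)}\Big)=\frac{t^5}{6(2-t)(2-2t+t^2)}>0 .
\]

\emph{Case $s_1^4\le a_1^3s$.} The binomial expansion of $s_1^4$ gives $a_1^3s\ge a_1^4+4a_1^3b+6a_1^2b^2$. Hence $a_1(a_2+1-4b)\ge6b^2$, which implies (\ref{eq:lin}). We choose $v_1:=\sqrt{a_1/s}$ and $v_2:=\sqrt{s_2/s}$, so that $v_1^2+v_2^2=1$. The hypothesis says that $s_1^2/s^2\le v_1^3$, and $v_1^3\le v_1$. Finally,
\[
\frac{bs_1^2}{v_1s^2}+\frac{s_2^2}{v_2s^2}\le bv_1^2+v_2^3\le1,
\]
so (\ref{eq:suff}) holds.
\end{proof}

\end{document}
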